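# Misled by True Messages: Imaginary Play When Individual Links Fail or Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that loses communication can keep executing its joint policy by imaginary play, in which agents simulate the teammates they cannot hear. For several kinds of team-wide outage, Karabag, Neary, and Topcu bound the resulting loss through the policy's total correlation, independently of the horizon. We ask what happens when links fail or lag separately, in a way that depends on the team's history. We consider a fixed number $N$ of agents with independent transitions, who exchange logs of their paths and imagine their teammates conditionally on the logs they hold. Suppose that, under full communication, the policy surely completes a reach-avoid task within $T$ steps and has total correlation at most $c\le 1/2$, where $T$ is at least a large multiple of $\log(1/c)$. We prove that the worst-case failure probability has order $\min\{1,c\log^{N-2}(T/c)\}$ if messages can only be lost, and order $\min\{1,cT^{N-2}\}$ if they can also be delayed. A horizon-free guarantee therefore holds for two agents and for no larger team. For $N\ge4$, a lower bound of order $\min\{1,cT^{N-3}\}$ applies to every execution rule without shared randomness whose accuracy on fixed message schedules is comparable to that of imaginary play.

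## 1 Introduction

Agents that execute a joint policy need information about one another, and the network that supplies it is rarely perfect. Karabag, Neary, and Topcu [1] propose *imaginary play* for periods without communication: each agent replaces its teammates by simulated copies. They show that a policy with small total correlation loses little under this procedure. Their bound holds even if an adversary who watches the team chooses when to end communication permanently.

In their model the whole team is either connected or disconnected. Obstacles and jammers, however, can act on one link at a time. An agent then holds reports of different ages from different teammates. Every report is true, but together they may suggest a situation that never occurred. Does small total correlation still protect the team?

We answer this question up to constants that depend only on the number $N$ of agents. Our contributions are as follows.

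*(1) Imaginary Play over Individual Links.* We extend imaginary play to networks that lose or delay messages as a function of the joint history. Messages carry logs, and agents sample their imaginary teammates conditionally on the logs they hold.

*(2) Performance Guarantees.* Suppose that the total correlation over $T$ steps is at most $c\le1/2$. We bound the squared Hellinger distance between the intended and actual path distributions by $O(c\log^{N-2}(T/c))$ when messages are lost but never delayed, and by $O(cT^{N-2})$ under arbitrary delays. Neither bound depends on the numbers of states and actions. The main tool is a new weak-type inequality for multiparameter martingales evaluated at times selected online.

*(3) Matching Lower Bounds.* When $T$ is at least a large multiple of $\log(1/c)$, both orders, capped at one, are attained as failure probabilities of policies that never fail under full communication. For $N\ge4$, we also show that polynomial growth in $T$ affects every rule without shared randomness that uses fixed schedules about as well as imaginary play does.

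In particular, there are three-agent tasks whose success probability is one with full communication, tends to one with no communication, and tends to zero when each link's availability depends on the current states of its endpoints.

**Outline.** We review related work in §2 and fix notation in §3. The network model and a running example appear in §4, and the execution algorithm in §5. We state the guarantees in §6 and the lower bounds in §7. The supplementary material contains all proofs.

## 2 Related Work

The closest work is [1]. It treats team-wide outages that are either permanent or independent of the history. Chen et al. [2] use total correlation to bound the effect of privacy noise on messages. Soudijani and Dimitrova [3] let a subset of the agents communicate, but the team chooses that subset, and their entropy cost depends on the choice. Gao et al. [4] bound the loss from exogenous delays by accumulated divergences between timely and delayed action distributions. By contrast, our network is outside the team's control and sees the entire history, and our bounds depend on the policy only through its total correlation.

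It is known that partial information can mislead. Grünwald and Halpern [5] study when one may condition on an observation while ignoring how it was selected. Estornell et al. [6] show that masking variables can distort such an observer's beliefs arbitrarily as the number of variables grows. Brown et al. [7] give games in which hiding an action from one player is worse than hiding it from all. We determine the size of the effect for a fixed team with a given total correlation.

Our proofs draw on the theory of maximal functions over rectangles. The logarithms in our running example come from the classical failure of the weak $(1,1)$ inequality in several parameters [8]. We follow Córdoba and Fefferman [9] in deriving a maximal inequality from a covering lemma, and we use an exhaustion argument in the manner of Nikishin [10]. Lemma 3 is a variant of known Hellinger chain inequalities [11, 12]. The code in our delay examples is a Faure net [13], also known as a Rosenbloom–Tsfasman code [14].

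## 3 Preliminaries

We use the cooperative Markov games of [1]. Each of $N\ge2$ agents controls a finite Markov decision process with a fixed initial state. Its next state depends only on its own state and action, independently of the other agents. A joint policy $\pi$ maps joint states to distributions over joint actions. The team succeeds if it reaches a target set of joint states by time $T\ge2$ without first entering an avoid set.

The *log* of agent $i$ is
$$X^i=(X^i_1,\dots,X^i_{2T})=(A^i_0,S^i_1,\dots,A^i_{T-1},S^i_T).$$
We write $X_{\le u}$ for the first $u$ entries of all logs, so $X_{\le 2t}$ is the history at time $t$. A *cut* is a vector $\sigma$ of prefix lengths, and $X_\sigma=(X^j_{\le\sigma_j})_j$.

Let $P$ be the law of $X$ under full communication, and let $R$ be the product of its $N$ marginals. The total correlation is
$$C=\sum_i H(X^i)-H(X)=KL(P\|R).$$
It equals the minimum of $KL(P\|R')$ over product laws $R'$. By data processing, it is at most the infinite-horizon total correlation of [1]. Logarithms are natural. The binary entropy satisfies $h(x)\le x\log(e/x)$.

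The Hellinger distance is the metric given by $d^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Its square is convex, subadditive over products, nonincreasing under data processing, and at most $KL(\mu\|\nu)$.

For a function $Y$ of independent sequences, write $Y_\sigma=\mathbb E[Y\mid X_\sigma]$. Cairoli's inequality [15], the iterated form of Doob's inequality, states that if $\sigma$ varies in $j$ coordinates and is fixed in the others, then
$$\big\|\max_\sigma|Y_\sigma|\big\|_\rho\le\Big(\frac{\rho}{\rho-1}\Big)^{j}\|Y\|_\rho\qquad(\rho>1).\tag{1}$$
For a random cut $\tau$, the symbol $Y_\tau$ means $Y_\sigma$ evaluated at $\sigma=\tau$. It does not condition on how $\tau$ was chosen.

Positive constants such as $K_N$ depend only on their subscripts and may change between occurrences.

## 4 Multiagent Planning over Unreliable Links

A *network* assigns to every history at time $t<T$ a partition of the agents into groups. It also assigns to each group $B$ a cut $\sigma\in\{0,\dots,2t\}^N$ with $\sigma_j=2t$ for $j\in B$. The group sees its *view* $X_\sigma$ and chooses its members' actions jointly. Different groups randomize independently. A *schedule* is a network whose choices depend only on time.

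We distinguish networks by how many old versions of a log they keep.

**Definition.** A network has *backlog at most $b$* if there are sets $I^j_u\subseteq\{0,\dots,u\}$, determined by $X_{\le u}$, such that
$$u\in I^j_u,\qquad |I^j_u|\le b,\qquad I^j_{u+1}\subseteq I^j_u\cup\{u+1\},$$
and every cut used at time $t$ has $\sigma_j\in I^j_{2t}$ for all $j$.

In a *lossy network*, every message arrives at once or never. An agent sends its current log, possibly with the prefixes it has stored, and keeps the longest prefix it has obtained of each teammate's log. Members of a group pool their prefixes and record their joint action. A lossy network has backlog at most $N$: take $I^j_u$ to contain $u$ and the lengths stored by the teammates of $j$. If direct messages may also be delayed by up to $D$ steps, the backlog is at most $N+2D$.

**Problem statement.** (1) Bound the loss of imaginary play over such networks in terms of $C$. (2) Determine the worst case for lost messages and for late messages. (3) Decide whether a different execution rule can avoid the dependence on the horizon.

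**An illustrative example.** Two sentinels report to an operator. In each round, both sentinels start *up*. At each of $L$ steps, an up sentinel goes *down* with probability $1/2$ and stays down for the rest of the round. The operator must then raise an alarm exactly when both are still up. This event has probability $\varepsilon=4^{-L}$, and the round contributes $h(\varepsilon)=O(L\varepsilon)$ to the total correlation. Without communication, the operator errs with probability less than $2\varepsilon$.

Now suppose that a sentinel has no line of sight while it is down. Its last report always says that it is up, and the operator simulates it from there. The imaginary sentinel finishes up with probability $(1+L/2)2^{-L}$. The two biases multiply, so false alarms have probability about $L^2\varepsilon/4$. Over many rounds, they accumulate faster than total correlation by a factor of order $L$.

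## 5 Decentralized Policy Execution with Partial Views

**Algorithm 1: Imaginary play over a network.** At each time $t$, every group $B$ with view $x_\sigma$ does the following.

1. Sample an imaginary history up to time $t$ from $P(\cdot\mid X_\sigma=x_\sigma)$.
2. Sample a joint action from $\pi$ at the last state of that history.
3. Execute the components belonging to $B$.

If the view has probability zero under $P$, the group may act arbitrarily. We write $Q$ for the resulting law of the real logs. The success probabilities under $P$ and $Q$ are $v^{full}$ and $v^{img}$.

For team-wide outages, the Markov property shows that this algorithm has the same action distributions as those of [1] on all views of positive probability. With no communication it gives $Q=R$. In that case $v^{full}=1$ implies $v^{img}\ge e^{-C}$, by data processing.

Another extension overwrites one imaginary teammate's state when a report arrives and leaves the others unchanged, as in [3]. Our results concern Algorithm 1, although Theorem 2 holds for both versions.

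## 6 Performance Guarantees Under Lost and Late Messages

**How far online selection can bias a view.** Let $X^1,\dots,X^k$ be independent finite-valued sequences of length $n$. Let $\omega$ be a further independent finite-valued variable, and let $\mathcal G_u$ be generated by $\omega$ and $X_{\le u}$. Consider a random cut $\tau$ that is a function of $(\omega,X)$.

- We call $\tau$ *$b$-tracked* if there are $\mathcal G_u$-measurable sets $I^j_u\subseteq\{0,\dots,u\}$ of size at most $b$ such that $\tau_j\in I^j_u$ whenever $\tau_j\le u$.
- We call $\tau$ *stopped* if $\tau_k=\max_j\tau_j$ and $\{\tau=\sigma\}\in\mathcal G_{\sigma_k}$ for every $\sigma$.

Suppose that an observer completes $X_\tau$ by conditional sampling. Lemma 1 says that, outside a rare event, this inflates the probability of any outcome by only a polylogarithmic factor when $b$ is fixed.

**Lemma 1.** *Let $\tau$ be $b$-tracked and stopped, and let $\rho\ge2$. There is an event $G$ with $\Pr(G^c)\le K_k(n+1)^{k^2}e^{-\rho}$ such that, for every $x$ of positive probability,*
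$$\sum_\sigma\Pr(G,\ \tau=\sigma\mid X_\sigma=x_\sigma)\le K_k(b\rho)^{k-1}.$$

The next lemma applies also to cuts that are not stopped.

**Lemma 2.** *Let the cut $\tau$ be a function of $X$, and let $0<\delta\le1/2$. There is an event $G$, determined by $X$, with $\Pr(G^c)\le\delta$ such that*
$$\Pr(G,\ Y_\tau\ge\lambda)\le W\,\mathbb E[Y]/\lambda$$
*for all functions $Y\ge0$ of $X$ and all $\lambda>0$. One may always take $W=(n+1)^{k-1}$. If $\tau$ is $b$-tracked, one may take $W=K_k\big(b\log\frac{n+2}{\delta}\big)^{k-1}$.*

**The reach-avoid probability over a network.** A group has at most $N-1$ outside logs in its view. Applying Lemma 2 to these logs produces the exponent $N-2$.

**Theorem 1.** *Let $0<c\le1/2$, and let $\pi$ have total correlation $C\le c$. Under Algorithm 1, $d^2(P,Q)\le\Delta$, where*
$$\Delta=\begin{cases}K_N\,c\,T^{N-2}&\text{for any network},\\[2pt] K_N\,c\,\big(b\log(T/c)\big)^{N-2}&\text{for any network with backlog at most }b.\end{cases}$$
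*Consequently,*
$$v^{img}\ge v^{full}-\sqrt\Delta\qquad\text{and}\qquad\sqrt{1-v^{img}}\le\sqrt{1-v^{full}}+\sqrt\Delta .$$

By convexity, the theorem also covers random mixtures of such networks. For two agents it gives $\Delta=K_2c$ under arbitrary one-way losses and delays.

For tasks without a deadline, let $l$ be the expected number of steps until the outcome is decided under full communication. Taking $T$ of order $l/c$ lowers $v^{full}$ by at most $c$, by Markov's inequality. The guarantee then depends on the policy only through its success probability, total correlation, and expected path length, which are the quantities targeted by the synthesis procedure of [1].

## 7 Limits on Robustness

**Lost messages.** The running example extends to every team size and matches the logarithmic bound.

**Theorem 2.** *Let $N\ge2$, $0<c\le1/2$, and $T\ge K_N\log(1/c)$. There are a game, a policy with $v^{full}=1$ and $C\le c$, and a lossy network such that*
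$$v^{img}\le\exp\big(-c\log^{N-2}(T/c)/K_N\big).$$
*The availability of each link depends only on the current states of its endpoints.*

For $N\ge3$, take $c=(\log T)^{-1/2}$ and let $T$ grow. The total correlation tends to zero, so the team succeeds with probability tending to one if it ignores every message. If it uses the messages, its success probability tends to zero.

**Late messages.** A network that delays messages can inspect several logs before deciding where to cut them. This permits a much larger loss.

**Theorem 3.** *Let $N\ge2$, $0<c\le1/2$, and $T\ge K_N\log(1/c)$. There are a game, a policy with $v^{full}=1$ and $C\le c$, and a network that loses and delays messages such that*
$$1-v^{img}\ge\min\{1,cT^{N-2}\}/K_N.$$

In this range of $c$ and $T$, Theorems 1–3 determine the worst case over all games and policies with $v^{full}=1$ and $C\le c$.

| Network | Worst-case failure probability of Algorithm 1 |
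|---|---|
| Messages may be lost | $\Theta_N\big(\min\{1,\ c\log^{N-2}(T/c)\}\big)$ |
| Messages may be lost or delayed | $\Theta_N\big(\min\{1,\ cT^{N-2}\}\big)$ |

**Other execution rules.** An *execution rule* chooses each group's action distribution from the partitions and cuts so far and the views its members have held. It may be designed for the given game and policy, but different groups share no randomness. We call a rule *$\eta$-efficient* if its path law $Q'$ satisfies
$$d^2(P,Q')\le\eta\,KL(P\|Q)$$
on every schedule, where $Q$ is the law of imaginary play on that schedule. Imaginary play is $1$-efficient. Ignoring all messages is robust, but is in general not efficient. For four or more agents, efficiency rules out a horizon-free guarantee.

**Theorem 4.** *Let $N\ge4$, $\eta\ge1$, $0<c\le1/2$, and $T\ge K_{N,\eta}\log(1/c)$. There are a game and a policy with $v^{full}=1$ and $C\le c$ such that every $\eta$-efficient rule fails, over some network, with probability at least*
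$$\min\{1,cT^{N-3}\}/K_{N,\eta}.$$

The games in Theorem 2 have $O(T)$ local states. Those in Theorems 3 and 4 have exponentially many in $T$.

## 8 Conclusions

We determined how well total correlation protects imaginary play when links fail or lag separately. Each agent beyond the second costs a logarithmic factor under message loss and a factor of the horizon under arbitrary delay. We leave open whether some efficient rule attains the exponent $N-3$ of Theorem 4, and whether the overwriting version of imaginary play satisfies Theorem 1.

## References

[1] M. O. Karabag, C. Neary, U. Topcu. Planning not to talk: Multiagent systems that are robust to communication loss. AAMAS, 2022. arXiv:2201.06619.

[2] B. Chen, C. Hawkins, M. O. Karabag, C. Neary, M. Hale, U. Topcu. Differential privacy in cooperative multiagent planning. arXiv:2301.08811, 2023.

[3] S. Soudijani, R. Dimitrova. Synthesis of communication policies for multi-agent systems robust to communication restrictions. arXiv:2505.13311, 2025.

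[4] Z. Gao, H. Liang, L. Hao, L. Ke. Communication gain and delay cost under cross-timestep delays in cooperative multi-agent reinforcement learning. arXiv:2604.03785, 2026.

[5] P. Grünwald, J. Halpern. Updating probabilities. *J. Artif. Intell. Res.* 19, 2003.

[6] A. Estornell, S. Das, Y. Vorobeychik. Deception through half-truths. AAAI, 2020.

[7] P. N. Brown, H. P. Borowski, J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.

[8] S. Saks. On the strong derivatives of functions of intervals. *Fund. Math.* 25, 1935.

[9] A. Córdoba, R. Fefferman. A geometric proof of the strong maximal theorem. *Ann. of Math.* 102, 1975.

[10] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys* 25, 1970.

[11] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.

[12] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.

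[13] H. Faure. Discrépance de suites associées à un système de numération (en dimension $s$). *Acta Arith.* 41, 1982.

[14] M. Yu. Rosenbloom, M. A. Tsfasman. Codes for the $m$-metric. *Probl. Inf. Transm.* 33, 1997.

[15] R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

# Supplementary Material

## A Proofs of the Performance Guarantees

### Proof of Lemma 1

If $E\in\mathcal G_u$, then
$$\Pr(E\mid X_\sigma)=\Pr(E\mid X_{\sigma\wedge u}),\tag{2}$$
where the minimum is coordinatewise. Indeed, a sequence with $\sigma_j>u$ is already known up to $u$, and its later entries are independent of $\omega$ and of the other sequences.

We induct on $k$. For $k=1$, take $G$ to be the whole space. By (2), the sum equals $\sum_u\Pr(\tau=u\mid X=x)=1$. Now let $k\ge2$.

*Loads.* Let $J\subseteq\{1,\dots,k-1\}$ be nonempty, and put $I^J_u=\prod_{j\in J}I^j_u$. For $\alpha\in\{0,\dots,u\}^J$, let $(\alpha,u)$ be the cut equal to $\alpha$ on $J$ and to $u$ elsewhere. Define
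$$\ell_{u,J}(x)=\sum_\alpha\Pr\big(\alpha\in I^J_u\mid X_{(\alpha,u)}=x_{(\alpha,u)}\big).$$
For every function $Y\ge0$ of $X$, inequality (1) gives
$$\mathbb E[Y\ell_{u,J}]=\mathbb E\sum_{\alpha\in I^J_u}Y_{(\alpha,u)}\le b^{|J|}\,\mathbb E\max_\alpha Y_{(\alpha,u)}\le(b\rho)^{|J|}\|Y\|_{\rho/(\rho-1)}.$$
By duality, $\|\ell_{u,J}\|_\rho\le(b\rho)^{|J|}$. Hence $\Pr\big(\ell_{u,J}>e(b\rho)^{|J|}\big)\le e^{-\rho}$.

Call $u$ *light* for $x$ if $\ell_{u,J}(x)\le e(b\rho)^{|J|}$ for all $J$. This property depends only on $x_{\le u}$, and $0$ is always light.

*The event $G$.* For each $u,J,\alpha$ and $x_{(\alpha,u)}$, consider
$$E=\{X_{(\alpha,u)}=x_{(\alpha,u)},\ \alpha\in I^J_u\},\tag{3}$$
omitting events of probability zero. This event fixes the first $u$ entries of the sequences outside $J$, and otherwise restricts only $\omega'=(\omega,(X^j)_{j\in J})$. Conditionally on $E$, the sequences outside $J$ are therefore independent of each other and of $\omega'$.

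With $\omega'$ in place of $\omega$, the filtration only grows, so $\tau_{J^c}$ is $b$-tracked and stopped. The induction hypothesis supplies an event $G_E\subseteq E$ for this conditional problem.

Let $G$ be the event that every $u$ is light for $X$ and that none of the events $E\setminus G_E$ occurs. For fixed $u$ and $J$, the probabilities of the events (3) sum to $\mathbb E|I^J_u|\le(n+1)^{k-1}$. Thus
$$\Pr(G^c)\le2^k(n+1)\Big(1+K_k(n+1)^{k-1+(k-1)^2}\Big)e^{-\rho}\le K_k(n+1)^{k^2}e^{-\rho}.$$

*The sum.* Fix $x$, and let $u$ be its largest light index. Only cuts with $\sigma_k=\max_j\sigma_j$ contribute. We split them into three classes.

(a) Suppose $\min_j\sigma_j>u$. Then $X_\sigma=x_\sigma$ implies that $u+1$ is not light for $X$. These terms vanish.

(b) Suppose $\sigma_k\le u$, and let $\alpha$ consist of the first $k-1$ coordinates of $\sigma$. Since $\tau$ is stopped, (2) gives $\Pr(\tau=\sigma\mid X_\sigma)=\Pr(\tau=\sigma\mid X_{(\alpha,u)})$. For fixed $\alpha$, the events $\{\tau=\sigma\}$ are disjoint and each implies $\alpha\in I_u^{\{1,\dots,k-1\}}$. These terms sum to at most $\ell_{u,\{1,\dots,k-1\}}(x)\le e(b\rho)^{k-1}$.

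(c) Otherwise, $J=\{j:\sigma_j\le u\}$ is nonempty and omits $k$. Write $\alpha=\sigma_J$ and $\beta=\sigma_{J^c}$, and let $E$ be as in (3). The event $G\cap\{\tau=\sigma,\ X_\sigma=x_\sigma\}$ is contained in $G_E$. By (2), the corresponding term is at most
$$\Pr\big(\alpha\in I^J_u\mid X_{(\alpha,u)}=x_{(\alpha,u)}\big)\cdot\Pr\big(G_E,\ \tau_{J^c}=\beta\mid E,\ X^{J^c}_\beta=x^{J^c}_\beta\big).$$
By induction, the second factor sums over $\beta$ to at most $K_k(b\rho)^{k-|J|-1}$. The first factor then sums over $\alpha$ to at most $e(b\rho)^{|J|}$. Summing over $J$ completes the proof. ∎

### Proof of Lemma 2

For fixed $\sigma_1,\dots,\sigma_{k-1}$, Doob's weak inequality gives $\Pr(\max_{\sigma_k}Y_\sigma\ge\lambda)\le\mathbb E[Y]/\lambda$. A union bound proves the first claim.

Now let $\tau$ be $b$-tracked, and fix $Y\ge0$. Since $\tau$ depends only on $X$, we may fix $\omega$ and assume that the sets $I^j_u$ do too. Call $\sigma$ *available* if $\sigma_j\in I^j_u$ whenever $\sigma_j\le u\le\max_i\sigma_i$. The cut $\tau$ is always available. Whether $\sigma$ is available and satisfies $Y_\sigma\ge1$ is determined by $X_{\le\max_i\sigma_i}$.

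For each $i$, consider the available cuts with $Y_\sigma\ge1$ and $\sigma_i=\max_j\sigma_j$. Let $\tau^{(i)}$ be one with the least $\sigma_i$, breaking ties in a fixed order. If there is none, let $\tau^{(i)}=(n,\dots,n)$. This cut is stopped, with $i$ in the role of $k$. It is $b$-tracked by the sets $I^j_u$ for $u<\tau^{(i)}_i$ and $\{\tau^{(i)}_j\}$ afterwards.

Let $G_i$ be the event from Lemma 1 for $\tau^{(i)}$. Then
$$\mathbb E[Y_{\tau^{(i)}};G_i]=\mathbb E\Big[Y\sum_\sigma\Pr(G_i,\tau^{(i)}=\sigma\mid X_\sigma)\Big]\le K_k(b\rho)^{k-1}\mathbb E[Y].$$
If $Y_\tau\ge1$, then $Y_{\tau^{(i)}}\ge1$ for some $i$. Taking $\rho=K_k\log((n+2)/\delta)$ and applying Markov's inequality, we obtain, for $W$ of the stated form,
$$\Pr(Y_\tau\ge1)\le\tfrac W2\mathbb E[Y]+\tfrac\delta2\qquad\text{for all }Y\ge0.\tag{4}$$

It remains to find one exceptional event that works for every $Y$. For an event $F$ determined by $X$, define
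$$\operatorname{cap}(F)=\inf\{\mathbb E[Y]:Y\ge0,\ Y_\tau\ge1\text{ on }F\}.$$
This function is subadditive and vanishes on the empty set. Choose $F^*$ to maximize $\Pr(F)-W\operatorname{cap}(F)$. Then $W\operatorname{cap}(F^*)\le\Pr(F^*)$, so (4) gives $\Pr(F^*)\le\delta$. If $F$ is disjoint from $F^*$, maximality and subadditivity give $\Pr(F)\le W\operatorname{cap}(F)$.

Let $G$ be the complement of $F^*$. The event $F=G\cap\{Y_\tau\ge\lambda\}$ has $\operatorname{cap}(F)\le\mathbb E[Y]/\lambda$, which proves the claim. ∎

### A chain inequality

**Lemma 3.** *Let $Q$ and $R$ be generated by the same transitions and by history-dependent action distributions $q_t$ and $r_t$. For every stopping time $\theta\le T$ of the history,*
$$d^2(Q,R)\le10\,\mathbb E_R\sum_{t<\theta}d^2(q_t,r_t)+3R(\theta<T).$$

*Proof.* Let $U_t=\sqrt{Q(x_{\le2t})/R(x_{\le2t})}$, with $U_t=\infty$ if the denominator vanishes. Let $\zeta$ be the smaller of $\theta$ and the first $t$ with $U_t>2$. For each history $x$ stopped at $\zeta$, put $D(x)=(\sqrt{Q(x)}-\sqrt{R(x)})^2$. Since
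$$\mathbb E_R[U_{t+1}\mid X_{\le2t}]=U_t\big(1-d^2(q_t,r_t)/2\big),$$
we have
$$\sum_xD(x)=2-2\mathbb E_RU_\zeta=\mathbb E_R\sum_{t<\zeta}U_t\,d^2(q_t,r_t)\le2\,\mathbb E_R\sum_{t<\theta}d^2(q_t,r_t).$$

If $\zeta=T$, the history $x$ contributes $D(x)$ to $d^2(Q,R)$. Otherwise its continuations contribute at most $Q(x)+R(x)$. This is at most $5D(x)$ when $U_\zeta>2$. In the remaining case $\zeta=\theta<T$, it is at most $2D(x)+3R(x)$. Summing over $x$ proves the lemma. ∎

### Proof of Theorem 1

We compare $Q$ with $R$. All conditional expectations $Y_\sigma$ below are taken under $R$.

Let $p_t=\pi(S_t)$, $r^i_t=P(A^i_t=\cdot\mid X^i_{\le2t})$, and $r_t=\bigotimes_ir^i_t$. Because transitions are local, $R$ is generated by $r_t$ and the true transitions. The chain rule therefore gives
$$C=\sum_{t<T}\mathbb E_P\,KL(p_t\|r_t).\tag{5}$$

*Step 1: views that are unlikely under $P$.* Let $Z=dP/dR$ and $\varphi(z)=z\log z-z+1$, so that $C=\mathbb E_R\varphi(Z)$. Since $\varphi''(z)=1/z$,
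$$\varphi(z)\ge(z-1)^2/4\qquad(0\le z\le2).\tag{6}$$
If $Z_\sigma<1/2$, then $((1-Z)_+)_\sigma>1/2$. By Markov's inequality, (1), and (6),
$$R\big(\min_\sigma Z_\sigma<1/2\big)\le4^{N+1}\mathbb E_R(1-Z)_+^2\le4^{N+2}C.\tag{7}$$

*Step 2: one group at one time.* Fix $t<T$ and a nonempty set $B$ of agents. Let $\tau$ be the cut assigned to $B$ if $B$ is a group, and $(2t,\dots,2t)$ otherwise. Condition on $V=X^B_{\le2t}$. Under $R$, the other logs remain independent, and there are at most $N-1$ of them. If the network has backlog at most $b$, the restriction of $\tau$ to these logs is $b$-tracked.

Apply Lemma 2 for each value of $V$, with $n=2t$ and $\delta=c/T$. We obtain an event $G_{t,B}$, determined by $X_{\le2t}$, such that $R(G_{t,B}^c)\le c/T$ and
$$R(G_{t,B},\ Y_\tau\ge\lambda\mid V)\le W\,\mathbb E_R[Y\mid V]/\lambda\tag{8}$$
for all functions $Y\ge0$ of $X_{\le2t}$. Here $W\ge1$ equals $K_NT^{N-2}$ or $K_N(b\log(T/c))^{N-2}$, according to the case. If $B$ is the whole team, (8) holds trivially.

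*Step 3: from (8) to action distributions.* Let $\Gamma$ be the event that $B$ is a group, $G_{t,B}$ holds, and $Z_\tau\ge1/2$. Let $q^B$ be the group's action distribution, and let $p^B,r^B$ be the marginals of $p_t,r_t$ on $B$. Note that $r^B$ is determined by $V$. Put $\bar Z=Z_{(2t,\dots,2t)}$. On $\Gamma$, Bayes' rule gives
$$q^B(a)=(\bar Z\,p^B(a))_\tau/Z_\tau.$$

If $r^B(a)=0$, then $\bar Zp^B(a)=0$ and $q^B(a)=0$. For any other action $a$, put
$$z=p^B(a)/r^B(a),\qquad y=|z-1|,\qquad\xi=|q^B(a)/r^B(a)-1|.$$
On $\Gamma$ we have $\xi\le(\bar Zy)_\tau/Z_\tau$. If also $\xi>2\lambda$, then
$$(\bar Zy\mathbf 1_{y>\lambda})_\tau\ge(\bar Zy)_\tau-\lambda Z_\tau>\lambda Z_\tau\ge\lambda/2.$$
Thus (8) yields
$$R(\Gamma,\ \xi>2\lambda\mid V)\le\frac{2W}\lambda\,\mathbb E_R[\bar Zy\mathbf 1_{y>\lambda}\mid V].$$

Let $\Phi(x)=\min\{x^2,x\}$, which satisfies $\Phi(x)\le4\Phi(x/2)$. Integrating the last bound against $\Phi'(\lambda)\,d\lambda$ gives
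$$\mathbb E_R[\Phi(\xi);\Gamma\mid V]\le8W\,\mathbb E_R[\bar Z\psi(y)\mid V],\qquad\psi(y)=\begin{cases}2y^2,&y\le1,\\ y(2+\log y),&y>1.\end{cases}$$

We claim that $\psi(y)\le8\varphi(z)$. For $y\le1$ this is (6). For $y>1$ we have $z=1+y$, and the claim follows from the case $y=1$ and the derivative comparison $3+\log y\le8\log(1+y)$.

Finally, $(\sqrt x-1)^2\le\Phi(|x-1|)$ for $x\ge0$. Multiply by $r^B(a)$, sum over $a$, and average over $V$. This gives
$$\mathbb E_R[d^2(q^B,r^B);\Gamma]\le64W\,\mathbb E_PKL(p^B\|r^B)\le64W\,\mathbb E_PKL(p_t\|r_t).\tag{9}$$

*Step 4: the whole path.* Let $\theta$ be the first $t<T$ at which the history has $R$-probability zero, some $G_{t,B}$ fails, or $Z_\sigma<1/2$ for some $\sigma\in\{0,\dots,2t\}^N$. Set $\theta=T$ if there is no such time. By (7) and Step 2,
$$R(\theta<T)\le(2^N+4^{N+2})c.$$
The team's action distribution $q_t$ is a product over its groups. Subadditivity, (9), and (5) give
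$$\mathbb E_R\sum_{t<\theta}d^2(q_t,r_t)\le64\cdot2^NWc.$$
Lemma 3 now gives $d^2(Q,R)\le K_NWc$. Since $d^2(P,R)\le c$, the triangle inequality proves $d^2(P,Q)\le\Delta$.

The first consequence holds because total variation distance is at most $d$. The second follows by data processing applied to the failure event. ∎

## B Proofs of the Lower Bounds

### Proof of Theorem 2

*The game.* There are $k=N-1$ sentinels and one operator, and every local state includes the time. Play consists of $M$ rounds with phases $0,\dots,L+1$.

A sentinel has one action and is up at phase $0$. In each transition leading to phases $1,\dots,L$, an up sentinel goes down with probability $1/2$. Its status otherwise stays fixed until the next round. The operator chooses a bit at phase $L$, and its state displays that bit at phase $L+1$.

The avoid set consists of the states at phase $L+1$ in which the bit differs from the indicator that all sentinels are up. The target is the end of the last round, after which nothing changes. The policy chooses the correct bit at phase $L$ and a fixed action at other times, so $v^{full}=1$.

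Put $\varepsilon=2^{-kL}$. The sentinels' logs are independent and determine the operator's log. Hence
$$C=H(X^N)=Mh(\varepsilon)\le2kLM\varepsilon.$$

*The network.* The operator and the up sentinels form one group, and each down sentinel is isolated. Consider a round before which the task has not failed. A sentinel last seen up at phase $u$ is imagined to be up at phase $L$ with probability $2^{u-L}$, independently of the others. This holds for both versions of imaginary play, because the sentinels are autonomous. Averaging over the real sentinel gives
$$2^{-L}+\sum_{u=0}^{L-1}2^{-u-1}2^{u-L}=(1+L/2)2^{-L}.$$
The operator therefore chooses $1$ with probability $\varepsilon(1+L/2)^k$, whereas all sentinels are up with probability $\varepsilon$. The round fails with probability at least $\varepsilon(L/2)^k$, so
$$v^{img}\le\exp\big(-M\varepsilon(L/2)^k\big).$$

*The parameters.* Let $\Lambda=\log_2(T/c)$. For large enough $K_N$, the assumption on $T$ implies $\Lambda\ge2k$ and $T\ge2^{k+1}\Lambda$. Take
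$$L=\lfloor\Lambda/k\rfloor,\qquad M=\lfloor c/(2kL\varepsilon)\rfloor.$$
Then $C\le c$, $L\ge2$, and $c/T\le\varepsilon\le2^kc/T$. The lower bound on $\varepsilon$ gives $M(L+2)\le T$. The upper bound gives $c/(2kL\varepsilon)\ge1$, and hence $M\ge c/(4kL\varepsilon)$. Therefore
$$M\varepsilon(L/2)^k\ge\frac{cL^{k-1}}{k2^{k+2}}\ge c\log^{N-2}(T/c)/K_N.\qquad∎$$

### A code with many misleading prefixes

Let $\mathbb F$ be a field of prime order $m\in[2N,4N]$. Fix $k\in\{N-1,N\}$ with $k\ge2$, integers $\kappa\ge g\ge1$, and $L=\kappa+g+1$. A *word* consists of $k$ strings in $\mathbb F^L$. For a polynomial $f\in\mathbb F[z]$ of degree less than $\kappa$, the $j$th string of the codeword $w(f)$ lists the first $L$ coefficients of $f$ in powers of $z-j$.

For $s\in\{0,\dots,L\}^k$, let $|s|=\sum_js_j$, and let $x_s$ denote the prefixes of a word $x$ with lengths $s$. By the Chinese remainder theorem, $w(f)_s$ encodes the residue of $f$ modulo $\prod_j(z-j)^{s_j}$. This has two consequences.

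- If $|s|\le\kappa$ and $f$ is uniform, then $w(f)_s$ is uniform.
- If $|s|\ge\kappa$, then $w(f)_s$ determines $f$.

Let $\mathcal S$ be the set of vectors with $|s|=\kappa+g$ and $s_2,\dots,s_k\le\kappa/k$. Put
$$\mu=|\mathcal S|m^{-g}\ge(\kappa/k)^{k-1}m^{-g}.$$
For $s\in\mathcal S$, say that $x$ *leaves $w(f)$ at $s$* if, for every $j$, their $j$th strings agree in the first $s_j$ symbols and differ in the next. Such a word is not a codeword, by the second consequence above.

**Lemma 4.** *For each $s\in\mathcal S$, let $F_s$ contain at least half of the polynomials of degree less than $\kappa$. With probability at least $\min\{1,\mu\}/20$, a uniform word leaves $w(f)$ at $s$ for some $s\in\mathcal S$ and $f\in F_s$.*

*Proof.* Let $V_s$ indicate that the word leaves $w(f)$ at $s$ for some $f\in F_s$. The events for different $f$ are disjoint, so
$$\mathbb EV_s\ge\tfrac12m^{-g}(1-1/m)^k\ge m^{-g}/4.$$

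Suppose that $s\ne s'$ and that $V_s=V_{s'}=1$ is possible. The two polynomials involved are distinct, and their codewords agree on $s\wedge s'$. Hence $|s\wedge s'|<\kappa$. Given $x_{s\wedge s'}$, the events that $x_s$ and $x_{s'}$ extend to codewords involve disjoint sets of symbols, and each has probability $m^{-g}$. Thus $\mathbb E[V_sV_{s'}]\le m^{-2g}$ for all $s\ne s'$.

For $V=\sum_sV_s$, we have $\mathbb EV\ge\mu/4$ and $\mathbb EV^2\le\mathbb EV+\mu^2$. By Cauchy–Schwarz,
$$\Pr(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV+\mu^2}\ge\frac{\mu}{4+16\mu}\ge\frac{\min\{1,\mu\}}{20}.\qquad∎$$

### The code game

Every agent has action set $\mathbb F$. Its local state is the sequence of its actions so far, so transitions are deterministic and any history-dependent policy is stationary.

Agents $1,\dots,N-1$ each write one string at times $0,\dots,L-1$. If $k=N$, agent $N$ writes the last string at times $L,\dots,2L-1$. At time $2L$, agent $N$ announces whether the word is a codeword, with a nonzero action meaning yes. A correct announcement reaches the target, and an incorrect one enters the avoid set.

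Fix $\gamma\ge1$, and let $\varepsilon=\gamma m^{-g}$. The policy generates, by successive conditional distributions, a word with law
$$\varepsilon\cdot\mathrm{Unif}(\text{codewords})+(1-\varepsilon)\cdot\mathrm{Unif}(\text{words}).$$
It announces correctly with action $0$ or $1$, and plays $0$ at all other times. Thus $v^{full}=1$.

Take $\kappa=\lfloor T/7\rfloor$, and let $g$ be the least integer with $6N\kappa\gamma m^{-g}\log m\le c$. Then $g\ge1$ and $\varepsilon\le1/4$. If $T\ge K_{N,\gamma}\log(1/c)$, then also $g\le\kappa$, so $L\le3\kappa$ and $2L+1\le T$.

The word is a codeword with probability at most $2\varepsilon$. Compare $P$ with the product law that has a uniform word and an independent announcement with the correct marginal. Convexity of KL divergence gives
$$C\le\varepsilon kL\log m+h(2\varepsilon)\le(N+2)\varepsilon L\log m\le6N\kappa\varepsilon\log m\le c.$$
By minimality of $g$, we have $m^{-g}>c/(6N\kappa\gamma m\log m)$. Therefore
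$$\mu\ge cT^{k-2}/K_{N,\gamma}.\tag{10}$$

### Proof of Theorem 3

Use the code game with $k=N$ and $\gamma=1$. Agents $1,\dots,N-1$ always form one group, so their strings have the same law as under $P$. Agent $N$ is isolated.

The network waits for the first time $L+s_N$ at which some $s\in\mathcal S$ and some $f$ satisfy both of the following conditions:

- The symbols written so far satisfy $x_s=w(f)_s$.
- The first string of $x$ differs from the first string of $w(f)$.

It then delivers to agent $N$ the log that each agent $j<N$ sent at time $s_j$. It delivers nothing else.

Without messages, the first $\kappa$ symbols of agent $N$ are uniform and independent of the other strings. The law of those strings is at least $1-\varepsilon$ times the uniform law. Since $s_N\le\kappa$, Lemma 4 shows that a delivery occurs with probability at least $(1-\varepsilon)\min\{1,\mu\}/20$.

After a delivery, the real word cannot be a codeword. Agent $N$, however, sees only $w(f)_s$, and
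$$P(\text{codeword}\mid x_s=w(f)_s)\ge\frac{\varepsilon m^{-\kappa}}{\varepsilon m^{-\kappa}+m^{-\kappa-g}}=\frac12.$$
From then on its view grows only through its own actions. By the chain rule, its remaining actions follow their conditional law under $P$. It therefore announces yes with probability at least $1/2$.

The failure probability is at least $3\min\{1,\mu\}/160$, and (10) completes the proof. ∎

### Proof of Theorem 4

Use the code game with $k=N-1$. Choose $\gamma$, depending only on $\eta$, so that $\eta\log(e(\gamma+1))\le\gamma/4$. Fix an $\eta$-efficient rule.

For $s\in\{0,\dots,L\}^k$, define schedule $s$ as follows. Agents $1,\dots,N-1$ always form one group and hear nothing from agent $N$. Agent $N$ hears nothing until time $2L$, when it receives the log sent by each agent $j$ at time $s_j$.

On schedule $(L,\dots,L)$, imaginary play reproduces $P$. By efficiency, so does the rule. All these schedules agree before time $2L$. On each of them, the rule therefore generates the history before the announcement with its law under $P$.

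Fix $s\in\mathcal S$. On schedule $s$, the divergence $KL(P\|Q)$ is the conditional entropy of the correct announcement given $x_s$. Only the $m^\kappa$ views $w(f)_s$ leave this announcement uncertain. Each such view has probability $a\le(\gamma+1)m^{-\kappa-g}$, and it occurs together with a non-codeword with probability $y\le m^{-\kappa-g}$. Its contribution to the entropy is
$$a\,h(y/a)\le y\log(ea/y)\le m^{-\kappa-g}\log(e(\gamma+1)).$$
Efficiency now gives
$$d^2(P,Q')\le\eta m^{-g}\log(e(\gamma+1))\le\varepsilon/4.$$

Let $\beta(s,f)$ be the probability that the rule announces no on view $w(f)_s$. Failure has probability zero under $P$, so its probability under $Q'$ is at most $d^2(P,Q')$. Hence
$$\varepsilon m^{-\kappa}\sum_f\beta(s,f)\le\varepsilon/4.$$
Thus $F_s=\{f:\beta(s,f)\le1/2\}$ contains at least half of the polynomials.

The adaptive network behaves like these schedules before time $2L$. If the word leaves $w(f)$ at $s$ for some $s\in\mathcal S$ and $f\in F_s$, the network then makes the delivery of schedule $s$. The rule receives exactly the input it would receive on that schedule with view $w(f)_s$. It announces yes with probability at least $1/2$, although the word is not a codeword.

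By Lemma 4, the failure probability is at least $(1-\varepsilon)\min\{1,\mu\}/40$. Inequality (10) with $k=N-1$ completes the proof. ∎
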